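# When Are Fully Grown Classification Trees Trained on Incomplete Data Worse Than Guessing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2×2 tables with values missing completely at random (MCAR), probabilistic split and mode imputation are known to have accuracy at least 0.5. This paper determines what remains of that guarantee with more predictors. We consider fully grown trees, categorical predictors, a binary target and an unlimited MCAR training set in which a proportion $P_M<1$ of the cases is incomplete. On a complete testing set, the worst-case relative accuracy of both methods is exactly $\max\{0,(1-2P_M)/(1-P_M)\}$, and the guarantee holds for all such data if and only if $P_M\le 1/3$. With independent predictors and a noise-free target, the worst-case accuracy of probabilistic split is of order $1-P_M$. When the predictors are fair coins that go missing independently, its accuracy can follow any prescribed continuous curve, to any precision, as the missing probability ranges over a closed subinterval of $(0,1)$. In contrast, if the predictors are independent and the testing set shares the missingness mechanism of the training set, probabilistic split has accuracy at least $5/16$.

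Keywords: C4.5, Classification tree, Missing data, Noise operator, Probabilistic split.

## 1 CLASSIFICATION TREES AND THE PROBLEM OF LEARNING THE WRONG RULE

Values that are missing completely at random (MCAR; Little and Rubin, 2002) say nothing about the target variable. One therefore expects them at worst to blur the rule that a tree learns, pushing its accuracy toward that of a coin toss. Ding and Simonoff (2006) confirmed this for one binary predictor. Their Theorems 4 and 5 show, under conditions that include MCAR, that probabilistic split and mode imputation have accuracy at least 0.5 on a complete testing set.

This paper asks whether larger trees have the same protection. Can uninformative missingness make a tree learn the *opposite* of the true rule, even with unlimited data and no noise in the target?

For fully grown trees it can. Accuracy can fall below 0.5 as soon as more than one third of the training cases are incomplete, and it can be arbitrarily close to zero once half of them are. Both thresholds are exact. In the examples that attain them, an arbitrarily small share of the entries is missing, and deleting the incomplete cases gives perfect accuracy. Independence of the predictors delays the reversal for probabilistic split, but does not prevent it.

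Earlier work is reviewed in Section 2, and the setting is fixed in Section 3. Section 4 contains the results, Section 5 a small example, and Section 6 limitations and open questions. All proofs are in the Appendix.

## 2 PREVIOUS RESEARCH

The closest study is that of Ding and Simonoff (2006, 2010). They proved the 0.5 bounds for 2×2 tables and examined the two methods in larger trees by simulation. For the complete case method they obtained the bound $(1-P_M)/(1+P_M)$ on relative accuracy, for a fixed partition and arbitrary missingness. Our Theorem 1 gives the corresponding sharp bound for probabilistic split and mode imputation under MCAR.

Josse, Chen, Prost, Varoquaux, and Scornet (2019) compared the risks of several splitting methods in a simple regression model. They also proved consistency of constant imputation when both phases contain missing values. Zakrisson (2023) studied the bias that probabilistic split causes at a single split. Kou, Wang, and Meka (2026) found the sample complexity of learning halfspaces with a margin from randomly erased data. Kowalczyk and Chapelle (2005) analyzed accuracy below chance in small samples, and Pal and Sulam (2023) showed that adding noise to training data can harm a smoothed classifier.

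For fair coin predictors, probabilistic split turns out to compute the sign of the noise operator of Boolean analysis (O'Donnell, 2014). Weinberger and Shayevitz (2018) asked when a Boolean function agrees with this sign. They showed that agreement is perfect when the noise leaves the input unchanged with probability above one half, and their Lemma 3.12 implies the lower bound in our Theorem 4. They also noted that disagreement can exceed a positive constant, and found numerically that perfect agreement need not be monotone in the noise level. Theorems 4 and 5 show that agreement can be exponentially rare, and that its dependence on the noise level is essentially arbitrary.

The proofs use three standard tools: diagonal dominance, random rounding, and syndromes of linear codes (MacWilliams and Sloane, 1977).

## 3 THE DESIGN OF THE STUDY

The predictors $X=(X_1,\dots,X_d)$ take finitely many values, and the target $Y$ takes the values $\pm1$. The data generating process (DGP) is described by
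$$\mu(x)=\Pr(X=x),\qquad f(x)=E(Y\mid X=x).$$
The target is *noise-free* if $|f|=1$. The predictors are *fair coins* if they are independent and uniform on two values.

The set $S$ of predictors missing from a training case is always independent of $(X,Y)$. We write $q_S$ for the probability of the pattern $S$. The *missing rate* $P_M=1-q_\emptyset$ is the proportion of incomplete cases, and we assume $P_M<1$. Missingness is *independent* if the events $\{j\in S\}$ are independent.

As in the analytical part of Ding and Simonoff (2006), sampling error, stopping rules and pruning are left out. Trees are *fully grown*: each path splits once on each predictor, with one child for each value. The leaves are therefore the cells $x$. The order of the splits is arbitrary and may vary between paths, so no splitting criterion needs to be specified.

A missing data method is *node-based* if a case lacking the split variable is divided among the children in proportions that depend only on the node. The proportions may be chosen from the training data in any way. Probabilistic split (Quinlan, 1993) uses the weighted frequencies of the observed values in the node. Grand mode imputation puts all the weight on the child for the mode. Sending the case to the largest child, or in a learned default direction, is also node-based.

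On the path to leaf $x$, let $r_j(x)$ be the proportion on the branch taken at the split on $X_j$. A case with true predictors $z$ and pattern $S$ reaches $x$ with weight
$$W_S(z,x)=\prod_{j\notin S}1(z_j=x_j)\prod_{j\in S}r_j(x),\qquad\text{and}\qquad \sum_xW_S(z,x)=1 .$$
The prediction $h(x)$ at the leaf is the sign of its score
$$s(x)=\sum_Sq_S\sum_z\mu(z)f(z)W_S(z,x). \tag{1}$$
All results hold however ties are broken.

The testing set is complete except in Section 4.4. The accuracy, the complete data accuracy and the relative accuracy are then
$$Acc=\frac{1+E(fh)}2,\qquad Acc^*=\frac{1+E|f|}2,\qquad RelAcc=\frac{Acc}{Acc^*}.$$
Under MCAR the complete case method attains $Acc^*$, so any loss is due to the treatment of the incomplete cases.

## 4 THE WORST-CASE EFFECTIVENESS OF MISSING DATA METHODS

### 4.1 Arbitrary predictors

**Theorem 1.** *Let $0<P_M<1$ and*
$$RelAcc_{min}=\max\left\{0,\ \frac{1-2P_M}{1-P_M}\right\}.$$

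1. *For every DGP and every MCAR mechanism with missing rate $P_M$, every fully grown tree with a node-based method has $RelAcc\ge RelAcc_{min}$. If $P_M\le1/3$, it also has $Acc\ge 0.5$.*
2. *For every $\varepsilon>0$ there are binary predictors, a noise-free target and an MCAR mechanism with missing rate $P_M$ for which every such tree has $Acc=RelAcc<RelAcc_{min}+\varepsilon$. The proportion of entries that are missing can be taken below $\varepsilon$.*

Thus the 0.5 guarantee holds for all MCAR data exactly when $P_M\le 1/3$. One example defeats all node-based methods at once, so no choice of proportions or splitting criterion improves the bound.

In that example the target is the parity of the number of violated checksums in a record. Filling in missing values almost always violates one more checksum. Nearly every incomplete case is therefore delivered to a leaf of the opposite class.

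### 4.2 Independent predictors

The remaining results concern probabilistic split with independent predictors. Each value of each predictor is assumed to have positive probability.

**Theorem 2.** *Let the predictors be independent, and let $\pi_j$ be the probability of the rarest value of $X_j$. Let missingness be independent, with $X_j$ missing with probability $p_j<1$. Probabilistic split has $Acc\ge0.5$ for every conditional distribution of $Y$ if and only if*
$$\prod_{j=1}^d\left(1+\frac{p_j(1-\pi_j)}{1-p_j\pi_j}\right)\le2 .$$

Each factor is at most $1+p_j\le 1/(1-p_j)$. The condition therefore always holds when $d=1$, which explains the result for 2×2 tables, and it also holds when $P_M\le1/2$. For fair coins with a common $p$ it reads $(1-p/2)^d\ge1/2$. With two coins it fails for $p>2-\sqrt2$.

The next result measures how low the accuracy can go.

**Theorem 3.** *Let $a(P_M)$ be the infimum of the accuracy of probabilistic split over all DGPs with independent predictors and a noise-free target, and over all MCAR mechanisms with missing rate $P_M$.*

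1. *If $P_M\le1/2$, then $a(P_M)=1$. If $1/2<P_M\le1/\sqrt2$, then $a(P_M)=1/(2P_M)$.*
2. *For all $P_M$, with $\kappa=3+2\sqrt2\approx5.83$,*
$$a(P_M)\ge\frac{\kappa(1-P_M)}{P_M+\kappa(1-P_M)} .$$
3. *As $P_M\to1$, $a(P_M)\le8(1-P_M)+O((1-P_M)^2)$. This bound is achieved with fair coins and exactly three missing values in each incomplete case.*

### 4.3 Fair coins with independent missingness

Here the predictors are fair coins, each missing independently with probability $p$. Thus $1-P_M=(1-p)^d$, and neither the predictors nor the missingness have any special structure.

**Theorem 4.** *For $d$ fair coins and $0<p\le1/2$, the smallest accuracy of probabilistic split over all noise-free targets lies between $(1-p)^d$ and $9(1-p)^{d/40}$.*

For any fixed $p$ in this range, however small, the tree can be wrong on all but an exponentially small fraction of the testing set. More missingness need not do more harm, as the next theorem shows.

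**Theorem 5.** *Let $0<p_0<p_1<1$, let $\Gamma:[p_0,p_1]\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a single noise-free target on finitely many fair coins such that, for every $p\in[p_0,p_1]$, the accuracy of probabilistic split is within $\varepsilon$ of $\Gamma(p)$.*

For instance, the same DGP can give accuracy below 0.01 at $p=0.1$, above 0.99 at $p=0.2$, and below 0.01 again at $p=0.3$.

### 4.4 Incomplete testing sets

When a testing case is incomplete, probabilistic split divides it using the training proportions. It then averages the class probabilities of the leaves reached.

**Theorem 6.** *Let the predictors be independent, and let the training and testing sets share the same MCAR mechanism.*

1. *Probabilistic split has accuracy at least $5/16$, whatever the target and the missing rate.*
2. *The bound cannot be raised to $0.5$. For every $0<p<1$ and all sufficiently large $d$, some (noisy) target on $d$ fair coins, missing independently with probability $p$, gives accuracy below $0.5$.*

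Ding and Simonoff (2006) found that completeness of the testing set changes the ranking of the methods. For probabilistic split with independent predictors, it also determines whether accuracy can approach zero.

## 5 A SMALL EXAMPLE

Take two fair coins with values $\pm1$, each missing independently with probability 0.8, and let
$$f(x)=0.04+0.18(x_1+x_2)+0.6\,x_1x_2 .$$
By Lemma 1 below, probabilistic split multiplies the main effects by 0.2 and the interaction by 0.04. Table 1 shows the result.

| $x_1$ | $x_2$ | True $\Pr(Y=1\mid x)$ | Leaf estimate | Best class | Predicted class |
|---|---|---|---|---|---|
| 1 | 1 | 1.00 | 0.568 | 1 | 1 |
| 1 | −1 | 0.22 | 0.508 | −1 | 1 |
| −1 | 1 | 0.22 | 0.508 | −1 | 1 |
| −1 | −1 | 0.64 | 0.496 | 1 | −1 |

Table 1: A 2×2×2 table on which probabilistic split is worse than guessing.

The complete data accuracy is 0.80. Probabilistic split reverses three of the four rules, and its accuracy is $(1+0.22+0.22+0.36)/4=0.45$. Every coefficient keeps its sign, so the reversal comes entirely from their unequal shrinkage.

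## 6 CONCLUSION AND FUTURE STUDY

For fully grown trees and unlimited MCAR training data, the results can be summarized as follows.

1. On a complete testing set, node-based methods are guaranteed to match a coin toss exactly when at most one third of the training cases are incomplete.
2. With independent predictors and a noise-free target, probabilistic split retains a guarantee of order $1-P_M$ and no more.
3. With independent predictors and the same missingness in both phases, the accuracy of probabilistic split stays bounded away from zero.

These are worst-case statements. Most of the examples have many predictors and targets built from parities, which a greedy tree with a stopping rule would have trouble learning even from complete data. They do not show that reversal is common in applications. Surrogate split and separate class are not node-based and are not covered.

Three constants remain undetermined: the leading constant in Theorem 3 (between $3+2\sqrt2$ and 8), the exponent in Theorem 4 (between $1/40$ and 1), and the best bound in Theorem 6. It would also be useful to know whether the 0.5 guarantee holds at all missing rates for monotone targets.

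## 7 APPENDIX: PROOFS OF THE THEOREMS

Inner products and norms are those of $L^2(\mu)$.

**Proof of Theorem 1:** The exact worst case for node-based methods.

*Part 1.* Let $\theta=P_M/(1-P_M)$. Separating the complete cases in (1) gives $s=(1-P_M)\mu f+e$. The weights of each case sum to one, so $\sum_x|e(x)|\le P_ME|f|$. If $f(x)h(x)<0$, then $f(x)s(x)\le0$, and so $|e(x)|\ge(1-P_M)\mu(x)|f(x)|$. Therefore
$$Acc^*-Acc=\sum_{x:\,f(x)h(x)<0}\mu(x)|f(x)|\le\theta E|f| .$$
Since $E|f|\le Acc^*$, we obtain $RelAcc\ge1-\theta=(1-2P_M)/(1-P_M)$. Also $Acc\ge\frac12+(\frac12-\theta)E|f|$, and $\theta\le\frac12$ when $P_M\le\frac13$.

*Part 2.* Choose $0<\tau<\min\{1,\theta\}$ and an integer $m\ge1$ such that the probabilities
$$\nu_i=\frac{\tau^i}{1+\tau+\dots+\tau^m},\qquad 0\le i\le m,$$
satisfy $\nu_0<RelAcc_{min}+\varepsilon/2$. This is possible because $\nu_0\to1-\tau$ as $m\to\infty$. Since $P_M/\tau>1-P_M$, we can then choose a large $k=2^b$, a large $N>m$ and a small $\delta>0$ such that
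$$1-P_M+P_M(1+\delta)\left(\frac1k+\frac mN\right)-\frac{P_M}{\tau}(1-\delta)\left(1-\frac1k\right)\left(1-\frac mN\right)<0. \tag{2}$$
A further integer $\ell$ will be chosen last.

*The data.* Arrange $d=N\ell b$ binary predictors in $N$ blocks, each consisting of $\ell$ groups of $b$ bits. Regard each group as a vector in $\mathbb F_2^b$, and call a block *broken* if its groups do not sum to zero. The set $\Omega_i$ of cells with exactly $i$ broken blocks has size $\binom Ni(k-1)^ik^{(\ell-1)N}$.

Give each cell of $\Omega_i$ probability $\mu_i=\nu_i/|\Omega_i|$ if $i\le m$, and probability zero otherwise. Put $Y=(-1)^i$ on $\Omega_i$. Then
$$\frac{\mu_{i-1}}{\mu_i}=\frac{(k-1)(N-i+1)}{\tau i}\quad(1\le i\le m),\qquad \mu(x)\le k^N2^{-d}. \tag{3}$$
With probability $P_M$ one uniformly chosen group is missing, and otherwise nothing is missing. The proportion of missing entries is $P_M/(N\ell)$.

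*The proportions average out.* Fix any tree and any proportions. For a group $G$ let $w_G(x)=k\prod_{j\in G}r_j(x)$, which lies in $[0,k]$. Summing the identity $\sum_xW_S(z,x)=1$ over all $z$ gives
$$2^{-d}\sum_x2^{|S|}\prod_{j\in S}r_j(x)=1\qquad\text{for every set }S .$$
Apply this to single groups and to unions of two groups. It shows that under the uniform distribution the $w_G$ have mean one and are uncorrelated. Their variances are at most $k$, so their average $\bar w_B$ over a block $B$ has variance at most $k/\ell$.

Call $x$ *regular* if $|\bar w_B(x)-1|\le\delta$ for every block. By Chebyshev's inequality and (3), the irregular cells have $\mu$-probability at most $Nk^{N+1}/(\ell\delta^2)$. Choose $\ell>1/\varepsilon$ so that this is below $\varepsilon/2$. The choice does not depend on the tree or the proportions.

*Regular cells outside $\Omega_0$ are misclassified.* Let $x\in\Omega_i$ be regular, with $1\le i\le m$. Let $\lambda_G$ be the sum of $\mu f$ over the $k$ cells that agree with $x$ outside the group $G$.

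If $G$ lies in an unbroken block, these cells are $x$ and $k-1$ cells of $\Omega_{i+1}$, so $(-1)^i\lambda_G\le\mu_i$. If $G$ lies in a broken block, one of them is in $\Omega_{i-1}$ and the rest are in $\Omega_i$, so $(-1)^i\lambda_G=(k-1)\mu_i-\mu_{i-1}$. By (1),
$$s(x)=(1-P_M)(-1)^i\mu_i+\frac{P_M}{N\ell k}\sum_Gw_G(x)\lambda_G .$$
Using (3), we get
$$\frac{(-1)^is(x)}{\mu_i}\le1-P_M+\frac{P_M}{Nk}\left[\sum_{B\text{ unbroken}}\bar w_B+(k-1)\left(1-\frac{N-i+1}{\tau i}\right)\sum_{B\text{ broken}}\bar w_B\right].$$
The first sum is at most $N(1+\delta)$, and the second lies between $i(1-\delta)$ and $i(1+\delta)$. The right side is therefore at most the left side of (2), and $x$ is misclassified. Hence $Acc\le\nu_0+\varepsilon/2<RelAcc_{min}+\varepsilon$, while $Acc^*=1$. □

The other proofs rest on a description of probabilistic split for independent predictors. Let $\mu_j$ now denote the distribution of $X_j$. Let $E_S$ be the operator that averages a function over the predictors in $S$. It is an orthogonal projection with a nonnegative matrix, and it fixes constants. Put $T=\sum_Sq_SE_S$.

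**Lemma 1.** *With independent predictors, the weighted mean of $Y$ in leaf $x$ under probabilistic split is $Tf(x)$. A testing case $x$ with pattern $S$ is classified by the sign of $E_STf(x)$.*

*Proof.* Consider a node that splits on $X_j$. The weight with which a case reaches it depends only on $S$ and on the predictors used higher up, and $X_j$ is independent of these. The complete cases ensure that the weight with $X_j$ observed is positive. The weighted distribution of the observed values of $X_j$ is therefore $\mu_j$, so $r_j(x)=\mu_j(x_j)$.

Substituting in (1) gives $s(x)=\mu(x)Tf(x)$. The same calculation with $f=1$ shows that the total weight in the leaf is $\mu(x)$. Finally, $\sum_zW_S(x,z)Tf(z)=E_STf(x)$. □

**Proof of Theorem 2:** The exact range of the 0.5 guarantee under independence.

Here $T=\prod_j\big((1-p_j)I+p_jE_{\{j\}}\big)$. Its inverse is the self-adjoint operator $U=\prod_j(I-p_jE_{\{j\}})/(1-p_j)$, with matrix
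$$U(x,z)=\prod_j\frac{1(z_j=x_j)-p_j\mu_j(z_j)}{1-p_j}.$$
The diagonal is positive, and
$$\frac{\sum_z|U(x,z)|}{U(x,x)}=\prod_j\left(1+\frac{p_j(1-\mu_j(x_j))}{1-p_j\mu_j(x_j)}\right).$$
This ratio is largest at a cell $x^*$ made up of rarest values, where it equals the product in the theorem. Let $v=Tf$. Then $v=|v|h$ by Lemma 1, and
$$2Acc-1=\langle Uv,h\rangle=\langle v,Uh\rangle=E\big(|v|\,h\,Uh\big).$$

If the product is at most 2, then $h(x)Uh(x)\ge U(x,x)-\sum_{z\ne x}|U(x,z)|\ge0$ for every $x$. Hence $Acc\ge0.5$.

If the product exceeds 2, set $h(x^*)=1$. For $z\ne x^*$ choose the sign $h(z)$ so that $U(x^*,z)h(z)=-|U(x^*,z)|$. Then $Uh(x^*)<0$. For small $\eta>0$, the function $v=1_{\{x^*\}}+\eta h$ has sign $h$ everywhere and satisfies $\langle v,Uh\rangle<0$. Take $f=cUv$, with $c>0$ so small that $|f|\le1$. The tree then predicts $h$, and $Acc<0.5$. □

**Proof of Theorem 3:** Independent predictors and a noise-free target.

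The case $P_M=0$ is trivial. Otherwise let $t=(1-P_M)/P_M$ and write $T=(1-P_M)I+P_MK$. The operator $K$ is an average of the projections $E_S$, so it is self-adjoint and positive semidefinite. A misclassified cell satisfies $fKf\le-t$, and a cell with $fKf<-t$ is misclassified.

*Parts 1 and 2.* Let $A$ be the set of correctly classified cells, let $B$ be its complement, and let $\alpha=\mu(A)$ be the accuracy. For the lower bounds we may assume $\alpha<1$. Put $u=f1_A$, $w=f1_B$ and $y=-\langle w,Ku\rangle$. Integrating $fKf\le-t$ over $B$ gives
$$t(1-\alpha)\le y-\langle w,Kw\rangle. \tag{4}$$
In particular $y>0$, and so $\alpha>0$.

Since $K$ has a nonnegative matrix, $y\le\langle1_B,K1_A\rangle=\alpha-\langle1_A,K1_A\rangle$. Also $\langle 1_A,E_S1_A\rangle=\|E_S1_A\|^2\ge\alpha^2$ for each $S$. It follows that
$$\langle u,Ku\rangle\le\langle1_A,K1_A\rangle\le\alpha-y\qquad\text{and}\qquad\alpha-y\ge\alpha^2 .$$
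The Cauchy–Schwarz inequality for $K$ now gives $\langle w,Kw\rangle\ge y^2/(\alpha-y)$. With $v=1-y/\alpha\in[\alpha,1)$, inequality (4) becomes
$$t(1-\alpha)\le\alpha\,(3-2v-1/v). \tag{5}$$
The bracket has maximum $3-2\sqrt2=1/\kappa$, attained at $v=1/\sqrt2$. Thus $\alpha/(1-\alpha)\ge\kappa t$, which is Part 2.

If $P_M\le1/\sqrt2$, then $t\ge\sqrt2-1$, and Part 2 gives $\alpha\ge1/\sqrt2$. The bracket in (5) is decreasing for $v\ge1/\sqrt2$, so we may replace $v$ by $\alpha$. This gives $t(1-\alpha)\le(1-\alpha)(2\alpha-1)$, that is, $\alpha\ge1/(2P_M)$. When $P_M\le1/2$ this contradicts $\alpha<1$, so the accuracy is one.

For $P_M>1/2$, take a single predictor $X=Y$ with $\Pr(X=1)=\gamma$, where $1/(2P_M)<\gamma<1$. Then $Tf(-1)=2P_M\gamma-1>0$, so both leaves predict 1 and the accuracy is $\gamma$. Letting $\gamma$ decrease to $1/(2P_M)$ completes Part 1.

*Part 3.* Let $t$ be small. Choose $m$ and a set $D\subset\mathbb F_2^m$ whose density $\beta$ lies in $[2t+48t^2,\,2t+49t^2]$. Then $\beta/2-3\beta^2>t$.

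For each index $v=(v_1,v_2,v_3,v_4)\in(\mathbb F_2^m)^4$, take a group of three fair coins $x_{v,1},x_{v,2},x_{v,3}\in\mathbb F_2$. Write $x_{v,4}$ for their sum. An incomplete case lacks one uniformly chosen group. For $i=1,\dots,4$ define
$$\chi_i=\epsilon_i(-1)^{\sum_vx_{v,i}},\qquad\sigma_i=\sum_vx_{v,i}\,v_i\in\mathbb F_2^m,$$
where $\epsilon=(1,1,1,-1)$. Since $\chi_1\chi_2\chi_3\chi_4=-1$, the function $F=\frac12\sum_i\chi_i$ takes the values $\pm1$.

Call $i$ *active* if $\sigma_i\in D$. Let $f=F$ if no index is active, and otherwise let $f=\chi_i$ for the smallest active $i$. Each $\sigma_i$ is uniform, so some index is active with probability at most $4\beta$.

Fix a cell $x$ with no active index. Then $Kf(x)$ is the expected value of $f$ after a uniformly chosen group $v$ is redrawn. Mark the new values by primes, and let $\xi_i=1$ if $x_{v,i}$ changes and $\xi_i=0$ otherwise. The $\xi_i$ are fair and pairwise independent, and $\xi$ is independent of $v$. Moreover,
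$$\chi_i'=(-1)^{\xi_i}\chi_i,\qquad\sigma_i'=\sigma_i+\xi_iv_i .$$
Given $\xi$, the indices therefore become active independently, with probabilities $\beta\xi_i$. Write
$$f'=F'+\sum_{i\text{ active}}(\chi_i'-F')+e .$$
The error $|e|$ is at most twice the number of active pairs, so $E|e|\le2\cdot6\cdot\beta^2/4=3\beta^2$.

We have $EF'=0$, and pairwise independence gives $E(F'\mid\xi_i=1)=-\chi_i/2$. Index $i$ thus contributes $\frac\beta2(-\chi_i+\chi_i/2)=-\beta\chi_i/4$ to the expectation of the sum. The four contributions add up to $-\beta F(x)/2$. Hence
$$f(x)Kf(x)\le-\beta/2+3\beta^2<-t,$$
and $x$ is misclassified. The accuracy is at most $4\beta=8(1-P_M)+O((1-P_M)^2)$. □

**Proofs of Theorems 4 and 5:** Fair coins with independent missingness.

Code the coins as $\pm1$, write $T_p$ for $T$, and put $\rho=1-p$. For a set $c$ of coordinates let $\chi_c(x)=\prod_{j\in c}x_j$. These functions form an orthonormal basis, and $T_p\chi_c=\rho^{|c|}\chi_c$. Both proofs construct a noisy target and then round it by the following lemma.

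**Lemma 2.** *Let $g$ and $\chi$ be functions of $d$ fair coins, with $|g|\le1$ and $|\chi|=1$. Let $0<p_0<1$, $\rho_0=1-p_0$ and $\gamma>0$. There is a function $f$ with values $\pm1$ such that, for all $p\in[p_0,1)$,*
$$\Pr(f\ne\chi)+\Pr\big(|T_pf-T_pg|\ge\gamma\big)\le\frac{E(1-\chi g)}2+\frac1{\gamma^2}\left(\frac{1+\rho_0^2}2\right)^d .$$

*Proof.* By Markov's inequality and the form of the eigenvalues, the left side is at most
$$\Pr(f\ne\chi)+\gamma^{-2}\|T_{p_0}(f-g)\|^2,$$
which does not involve $p$. Draw the signs $f(x)$ independently with means $g(x)$. The first term has expectation $E(1-\chi g)/2$. The squared entries in each row of $T_{p_0}$ sum to $((1+\rho_0^2)/2)^d$, and this bounds the expectation of the squared norm. Some outcome is no larger than the expectation. □

*Proof of Theorem 4.* Part 2 of Theorem 3 gives $Acc\ge1-P_M=\rho^d$.

For the upper bound let $n=\lfloor d/5\rfloor$ and $\delta=\rho^{n/8}$. Since $\rho\ge1/2$, we have $8\delta\le8\cdot2^{1/10}\rho^{d/40}<9\rho^{d/40}$. It suffices to achieve accuracy at most $8\delta$, and we may assume $\delta<1/8$.

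Let $k=\lfloor\log_2(1/\delta)\rfloor$, so that $2^k\le2^{n/8}$. A uniformly random linear map from $\mathbb F_2^k$ to $\mathbb F_2^n$ sends a given nonzero vector to one of weight below $n/4$ with probability at most $e^{-n/8}$, by Hoeffding's inequality. A union bound yields a $k$-dimensional subspace $C\subset\mathbb F_2^n$ whose nonzero vectors all have weight at least $n/4$. Identify these vectors with subsets of the first $n$ coordinates. Then
$$\sum_{c\in C\setminus\{0\}}\rho^{|c|}\le2^k\delta^2\le\delta .$$
Let $\chi=x_1\cdots x_n$ and
$$g=\frac{\chi}{1+2\delta}\Big(1+2\sum_{c\in C\setminus\{0\}}\rho^{|c|}\chi_c\Big).$$
Then $|g|\le1$ and $(1-\chi g)/2\le2\delta$. The function $\chi\chi_c$ is a product of $n-|c|$ coordinates, so
$$T_pg=\frac{\rho^n\chi}{1+2\delta}\Big(2\sum_{c\in C}\chi_c-1\Big).$$
The last sum vanishes unless $\chi_c(x)=1$ for all $c\in C$, an event of probability $2^{-k}\le2\delta$. Outside this event, $\chi T_pg<-\rho^n/2$.

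Apply Lemma 2 with $p_0=p$ and $\gamma=\rho^n/2$. On $[1/2,1]$ we have $(1+\rho^2)/2\le\rho^{1/2}$, because this holds at both ends, the left side is convex and the right side is concave. Since $d\ge5n$, the bound in the lemma is at most $2\delta+4\rho^{n/2}\le6\delta$. Outside a set of probability at most $8\delta$ we therefore have $f=\chi$ and $\chi T_pf<0$, and the tree is wrong. □

*Proof of Theorem 5.* Use the parameter $\lambda=-\ln(1-p)\in[\lambda_0,\lambda_1]$. Regard $\Gamma$ as a function of $\lambda$, extended to be constant on each side of this interval. Choose $0<\Delta<\lambda_0/2$ so that $\Gamma$ varies by less than $\varepsilon/4$ on intervals of length $2\Delta$. Let $J=\lceil\lambda_1/\Delta\rceil$, choose $R=2^r>8/\varepsilon$ with $r\ge1$, and put
$$L_j(\lambda)=\sum_{i=1}^j(\lambda-i\Delta),\qquad0\le j\le J .$$

*The components.* Let $M$ be a large multiple of $R^3$. For $j=1,\dots,J$, take a block of $2Mj$ coins. Label them by the vectors of $\mathbb F_2^{3r}$, using each vector equally often. Let $\sigma_j$ be the sum of the labels of the coins showing $-1$. The $\sigma_j$ are independent and uniform. Use the three thirds of $\sigma_j$ to define the following independent objects:

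- a sign $\zeta_j$ with $|\Pr(\zeta_j=1)-\Gamma(j\Delta)|\le1/R$;
- a number $A_j$ uniform on $\{1,4,\dots,4^{R-1}\}$;
- an event $Z_j$ of probability $1/R$.

Let $H_j=\zeta_jA_j(1-R\,1_{Z_j})$ and $H_0=1$. All of these are bounded by $R4^R$. For $j\ge1$, $H_j$ has mean zero, so it is a linear combination of nontrivial characters of $\sigma_j$. Each such character is the product of exactly half of the coins in the block, that is, of $Mj$ coins.

*The target.* Let $\chi$ be the product of all $n$ coins in the blocks, and put
$$\eta=R4^R\sum_{j=1}^Je^{ML_j(0)},\qquad V_\lambda=\sum_{j=0}^Je^{ML_j(\lambda)}H_j,\qquad g=\frac{\chi V_0}{1+\eta}.$$
Then $|g|\le1$ and $(1-\chi g)/2\le\eta$. Since $T_p(\chi H_j)=\rho^{n-Mj}\chi H_j$ and $L_j(\lambda)=L_j(0)+j\lambda$,
$$T_pg=\frac{\rho^n\chi V_\lambda}{1+\eta}.$$
For $j\ge1$ we have $L_j(0)\le-\Delta$. We can therefore fix $M$ so large that $\eta<\min\{1,\varepsilon/8\}$ and $JR4^Re^{-M\Delta/2}\le1/4$.

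Add coins on which $g$ does not depend, and apply Lemma 2 with $\gamma=(1-p_1)^n/8$. With enough added coins, the bound in the lemma is below $\varepsilon/4$. Let $f$ be the resulting target.

*The accuracy.* Given $\lambda\in[\lambda_0,\lambda_1]$, choose $j\in\{2,\dots,J\}$ with $|\lambda-j\Delta|\le\Delta/2$. Let $\Lambda=\max\{L_{j-1}(\lambda),L_j(\lambda)\}$. Since $L_i-L_{i-1}=\lambda-i\Delta$, every other $L_i(\lambda)$ is at most $\Lambda-\Delta/2$. In particular $\Lambda>L_0=0$, and the other terms of $V_\lambda$ total at most $e^{M\Lambda}/4$ in absolute value.

Consider the two numbers $e^{ML_i(\lambda)}A_i$ for $i=j-1,j$. Let $j^*$ be the index of the larger, taking $j^*=j$ in a tie. The larger number is at least $e^{M\Lambda}$. Given $A_{j-1}$, at most one value of $A_j$ puts their ratio in $(1/2,2)$. So, outside an event of probability at most $3/R$, neither $Z_{j-1}$ nor $Z_j$ occurs and the larger number is at least twice the smaller. In that case
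$$\zeta_{j^*}V_\lambda\ge\tfrac12e^{M\Lambda}-\tfrac14e^{M\Lambda}\ge\tfrac14,\qquad\text{and hence}\qquad\zeta_{j^*}\chi\,T_pg>\gamma .$$

Consequently, outside an event of probability below $3/R+\varepsilon/4$, the tree is correct exactly when $\zeta_{j^*}=1$. The index $j^*$ is independent of the signs, so $\Pr(\zeta_{j^*}=1)$ is within $1/R+\varepsilon/4$ of $\Gamma(\lambda)$. The total error is below $4/R+\varepsilon/2<\varepsilon$. □

**Proof of Theorem 6:** The same missingness in both phases.

*Part 1.* For a random testing case $(X,S)$, let $g=E_Sf(X)$ and $H=E_STf(X)$, and let $h$ be the prediction. By Lemma 1, $H=|H|h$, and $|H|\le1$. The variable $g$ is the conditional mean of $Y$ given what is observed. Thus $2Acc-1=EZ$, where $Z=gh$.

The $E_S$ are orthogonal projections, so $Eg^2=\langle f,Tf\rangle$ and $E(gH)=\langle f,T^2f\rangle=\|Tf\|^2$. Also $gH=Z|H|\le Z_+$, where $Z_+=\max\{Z,0\}$. Since $\|f\|\le1$,
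$$EZ_+\ge\|Tf\|^2\ge\langle f,Tf\rangle^2=(Eg^2)^2\ge(E|Z|)^4 .$$
Therefore
$$EZ=2EZ_+-E|Z|\ge\min_{u\ge0}\,(2u^4-u)=-\tfrac38,$$
and $Acc\ge5/16$.

*Part 2.* Let $e_t(x)=\prod_j(1+tx_j)$. This is the density, relative to fair coins, of independent coins with mean $t$. Write $E^{(t)}$ for expectation under that distribution, with the same missingness. Choose $b\in(\rho,1)$ and let $f=c(2e_b-e_1)$, where $c=2^{-d}/3$, so that $|f|\le 1$.

We have $Te_t=e_{\rho t}$, and $E_S$ deletes the factors in $S$. The prediction is therefore $-1$ whenever
$$\sum_{j\notin S}\ln\frac{1+\rho x_j}{1+\rho bx_j}>\ln2 .$$
The derivative of $E^{(t)}\ln(1+uX_j)$ in $u$ is $(t-u)/(1-u^2)$, which is positive for $0\le u<t$. Each summand thus has positive mean, both for $t=b$ and for $t=1$. By the law of large numbers, $E^{(b)}h$ and $E^{(1)}h$ tend to $-1$ as $d\to\infty$. Hence
$$2Acc-1=c\big(2E^{(b)}h-E^{(1)}h\big)=c\,(-1+o(1)),$$
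which is negative for all large $d$. □
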